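# On identifying exactly the maximum-entropy probability consistent with an arbitrary rational capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaffray's algorithm and its generalization by Baroni and Vicig find the maximum-entropy probability only for certain capacities. We remove this restriction for rational data, in a model with unit-cost real arithmetic, exponentials and logarithms. The solution need not be expressible by radicals, so we identify it by its support and a family of tight constraints. Given $m$ upper bounds of $b$ bits on $N$ atoms, a randomized algorithm that never errs does this in an expected number of operations polynomial in $N$, $m$ and $b$. For a capacity tabulated on all events, the expected cost is $O(2^N)+\mathrm{poly}(N,b)$, and the term $2^N$ cannot be avoided.

**Keywords:** Capacities, Imprecise probabilities, Maximum entropy, Exact algorithms.

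## 1 Introduction

The maximum-entropy probability consistent with a capacity serves both to summarize the capacity and to measure its uncertainty. Jaffray's *algorithm J* [10] finds it for 2-monotone capacities. That case was also treated in [1], and has recently been shown to be strongly polynomial [19]. Baroni and Vicig [3] introduced *algorithm G*, which is correct on a strictly larger family than algorithm J, at a cost of order $N2^N$. It still fails on many coherent upper probabilities: in their experiments with ten atoms it succeeded on 15.4% of the instances. They left partially specified assessments for future work.

Convex programming methods apply to every capacity, but they are approximate, with costs polynomial in $\log(1/\varepsilon)$ for accuracy $\varepsilon$ (see [15] for maximum entropy). Clarkson's method [6] scans the $2^N$ values up to order $N$ times, and presupposes an exact solver for small instances. We know of no earlier polynomial bound for such a solver.

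This paper gives two algorithms for rational data. Both are randomized and always correct, and both are analyzed in the unit-cost real-number model of section 2.

- *Algorithm E* solves exactly any assessment of upper bounds on events, partial or complete, in expected polynomial time (Theorem 1). Its dependence on the accuracy is polynomial in $\log\log(1/\varepsilon)$.
- *Algorithm L* does the same for any tabulated capacity with $b$-bit values in expected time $O(2^N)+\mathrm{poly}(N,b,\log\log(1/\varepsilon))$ (Theorem 2). The leading term has the same order as the cost of algorithm J.

Several ideas are borrowed. Algorithm E fixes constraints by proximity, as Tardos [16] does for linear programs and Végh [18] for convex flows, given an oracle for equality-constrained subproblems. It uses piecewise linear approximation in the spirit of [8], and combines Newton's method with a separation bound as in [7]. Algorithm L uses the sampling of [6], the stable lotteries of [5] and the dominance recursion of [9, 4]. Its plan of inspecting only the entries not covered by stored queries comes from [13].

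Section 2 explains what an exact solution can mean. Algorithm E is introduced in section 3 and analyzed in section 4. Section 5 deals with algorithm L and a matching lower bound, and section 6 concludes.

## 2 The limits of algorithms J and G

Let $|\Omega|=N\ge2$. For $x\in\mathbb R^\Omega$ put $x(S)=\sum_{\omega\in S}x_\omega$. We write $1_S$ for the indicator of $S$, $\|\cdot\|$ for the maximum norm and $\Delta$ for the probability simplex. Functions of vectors act coordinatewise.

An *assessment* is a list $\mathcal W$ of events with bounds $\overline P(S)$. It defines
$$K=\{p\in\Delta:\ p(S)\le\overline P(S)\ \ \forall S\in\mathcal W\},$$
and it *incurs sure loss* [20] if $K=\emptyset$. Otherwise $p^*$ denotes the point of $K$ with maximum entropy. Recall that $p^*$ is positive on every atom on which some point of $K$ is positive. When $p^*>0$, it minimizes the linear function $x\mapsto x\cdot\ln p^*$ on $K$.

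Algorithms J and G obtain their output by arithmetic operations. No such procedure can succeed on all coherent upper probabilities, even if it may extract roots.

**Example 1** Let $\overline P$ be the upper envelope of $\frac16(0,0,0,2,2,2)$ and $\frac16(3,1,1,1,0,0)$. The two probabilities agree on $\{2,4\}$, $\{3,4\}$, $\{2,3,5\}$ and $\{2,3,6\}$. These equalities force $K$ to be the segment
$$\tfrac16(3t,\,t,\,t,\,2-t,\,2-2t,\,2-2t),\qquad 0\le t\le1.$$
At $p^*$ we have $27t^5=(2-t)(2-2t)^4$. Hence $y=p^*_5/p^*_2$ is a root of $y^5+y^4-27$.

Modulo 2 this polynomial is $(y^2+y+1)(y^3+y+1)$, with irreducible factors. Over the 3-adic numbers it has an irreducible factor of degree 4, since its Newton polygon has a side of slope $-3/4$. It is therefore irreducible over $\mathbb Q$. By Dedekind's theorem its Galois group contains a transposition, so the group is $S_5$. Thus $p^*$ is not expressible by radicals. □

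Minimal polynomials are not a suitable output either, since they can have more coefficients than the capacity has values.

**Proposition 1** *There are rational coherent upper probabilities on $N$ atoms for which a coordinate of $p^*$ has algebraic degree at least $N^{(1/2-o(1))N}$.*

Proof. By [2] there is an invertible 0/1 matrix $M$ of order $N-2$ whose inverse has an entry of absolute value $N^{(1/2-o(1))N}$, say in column $j$. Read the rows of $M$ as events, add atom $N-1$ to the $j$-th event, and adjoin $\Omega$. The vectors vanishing on these events form a line. Let $w=w^+-w^-$ be a primitive integer generator. Then $D=w^+(\Omega)\ge N^{(1/2-o(1))N}$.

For rational $a\in\Delta$ with $a>0$, take the upper envelope of the two endpoints of $(a+\mathbb Rw)\cap\Delta$. As in Example 1, $K$ is this segment, and $p^*=a+tw$ with
$$F(a,t)=\prod_\omega(a_\omega+tw_\omega)^{w^+_\omega}-\prod_\omega(a_\omega+tw_\omega)^{w^-_\omega}=0.$$
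If the coefficient of $t^D$ cancels, that of $t^{D-1}$ is a nonzero multiple of $\sum_{w_\omega\neq0}a_\omega$. So $\deg_tF\ge D-1$.

The homogeneous binomial $x^{w^+}-x^{w^-}$ is irreducible because $w$ is primitive. Hence so is $F$, as a polynomial in $t$ and in $a$ restricted to $a(\Omega)=1$. By Hilbert's irreducibility theorem [12, Ch. 9], $F(a,\cdot)$ remains irreducible for a dense set of rational $a$. □

We therefore describe $p^*$ implicitly. A *$b$-bit rational* is a quotient of integers smaller than $2^b$ in absolute value. Given $b$, an assessment with $b$-bit bounds and $\varepsilon\in(0,1/4)$, an algorithm *solves the assessment exactly* if it reports sure loss when $K=\emptyset$, and otherwise returns:

1. the support $I$ of $p^*$ and fewer than $N$ assessed events, such that $p^*$ has maximum entropy among the probabilities on $I$ which attain the bounds on those events;
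2. a vector $x\in[0,1]^\Omega$ with $\|x-p^*\|_1\le\varepsilon$, and a number $\delta>0$, which decide all comparisons: for each event $S$ and $b$-bit rational $c$, the difference $p^*(S)-c$ is zero if $|x(S)-c|\le\delta/2$, and has the sign of $x(S)-c$ otherwise.

We charge unit cost for real arithmetic, comparisons, $\exp$, $\ln$, random bits and operations on addresses. We make no claim about bit complexity.

## 3 An exact algorithm

We use two known tools.

**Linear programming** [16, 17]. A linear program with an integer matrix, and arbitrary real objective and right-hand side, can be solved together with its dual in a number of operations polynomial in the bit size of the matrix. Lexicographic optima follow by repeatedly passing to the optimal face, which only turns some inequalities into equalities.

**Clarkson's procedure** [6]. Suppose a convex function is minimized, with ties broken lexicographically, on a convex set of dimension less than $d$ under $M$ linear constraints. Assume that each feasible subfamily has an optimum. The points better than the optimum form a convex set. By Helly's theorem, some subfamily of at most $d$ constraints, a *basis*, therefore has the same optimum, or is infeasible if the whole family is.

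The procedure starts with unit weights. Each round draws $6d^2$ constraints independently according to the weights and solves this sample. It stops if the sample is infeasible or if its optimum violates no constraint. Otherwise it doubles the weights of the violated constraints, provided they carry at most a fraction $1/(3d)$ of the total.

The expected number of rounds is $O(d\log M)$. Indeed, at most $d$ among $6d^2+1$ draws are indispensable, so the expected violated fraction is at most $1/(6d)$. A round thus stops or doubles with probability at least $1/2$. After $t$ doublings the total weight is at most $Me^{t/(3d)}$, while some member of a fixed basis weighs at least $2^{t/d}$.

The next proposition reduces exact solution to very accurate approximation.

**Proposition 2** *There is an absolute constant $C$ such that $\delta=2^{-2^{C(N^3+b)}}$ has the following property. For every assessment with $b$-bit bounds and $K\neq\emptyset$, every event $S$ and every $b$-bit rational $c$, either $p^*(S)=c$ or $|p^*(S)-c|\ge\delta$.*

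Proof. Work on the support of $p^*$. There $p^*$ maximizes entropy on the affine space defined by its tight constraints. By Cramer's rule, the direction space has an integer basis with entries at most $N^N$ in absolute value. A positive point $x$ of the affine space equals $p^*$ iff $x^{g^+}=x^{g^-}$ for each basis vector $g$. So $p^*$ is an isolated real solution of at most $N$ integer polynomial equations, of degree at most $N^{N+1}$ and with coefficients below $2^b$.

Now use the following consequence of the main theorem of [11]. Consider $s$ integer polynomials in $n$ variables, of degree at most $d\ge2$ and with coefficients bounded by $H$. The minimum of another such polynomial on a compact connected component of their real zero set is either zero or at least $(Hsd)^{-(2d)^{O(n)}}$ in absolute value. Applied to $x(S)-c$ with its denominator cleared, this gives the bound $2^{-bN^{O(N^2)}}$. □

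The number $\delta$ is computed by repeated squaring. From now on we replace $\varepsilon$ by $\min(\varepsilon,\delta/3)$.

Algorithm E first uses linear programming to detect sure loss and to delete the atoms that are null throughout $K$. We may then assume $p^*>0$ and $N\ge2$. It also adds the bounds $p(\Omega\setminus\{\omega\})\le1$, which express nonnegativity. With $m$ the resulting length of $\mathcal W$, put
$$\Gamma=mN^{N+1},\qquad R=\Gamma2^{bN},\qquad \eta=\frac1{8\Gamma^4R},\qquad \tau=\frac{\varepsilon}{60\Gamma^4}.$$
For $\mathcal E\subseteq\mathcal W$, let $V_{\mathcal E}$ be the affine space defined by $x(\Omega)=1$ and $x(S)=\overline P(S)$ for $S\in\mathcal E$. Let $L_{\mathcal E}$ be the span of $1_\Omega$ and the $1_S$, $S\in\mathcal E$.

The algorithm relies on a piecewise linear version of $t\ln t-t=\max_\sigma(\sigma t-e^\sigma)$. Let $J$ be the least power of two with $\tau(1+\eta)^J\ge2R$. Given a centre $y\in\mathbb R^\Omega$, put
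$$\Sigma_\omega=\{y_\omega\}\cup\{y_\omega\pm\tau(1+\eta)^j:0\le j\le J\},\qquad \varphi_\omega(t)=\max_{\sigma\in\Sigma_\omega}(\sigma t-e^\sigma).$$
The subroutine APPROX$(K',y)$ returns a minimizer $p$ of $\sum_\omega\varphi_\omega(p_\omega)$ on the polytope $K'$. It also returns subgradients $v_\omega\in\partial\varphi_\omega(p_\omega)$ such that $p$ minimizes $v\cdot x$ on $K'$.

**Definition of algorithm E**

> Step 1. put $\mathcal E=\emptyset$;
>
> BEGIN MAIN LOOP
>
> Step 2. let $y$ be the vector $v$ returned by APPROX$(\Delta\cap V_{\mathcal E},0)$;
>
> Step 3. repeat $\lceil\log_2\log_2(1/\tau)\rceil$ times: find $p\in V_{\mathcal E}$ such that $v=y+pe^{-y}-1$ lies in $L_{\mathcal E}$, and put $y=v$;
>
> Step 4. put $(p,v)=$ APPROX$(K\cap V_{\mathcal E},y)$;
>
> Step 5. if $\|v-y\|\le20\Gamma^4\tau$ then EXIT with $x=\min(e^y,1)$;
>
> Step 6. find $\lambda_S\ge0$ for $S\in\mathcal W\setminus\mathcal E$, vanishing unless $p(S)=\overline P(S)$, such that $v+\sum_S\lambda_S1_S\in L_{\mathcal E}$;
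>
> Step 7. add to $\mathcal E$ an event with largest $\lambda_S$; goto Step 2;
>
> END MAIN LOOP

Steps 2 and 3 solve the problem in which the constraints in $\mathcal E$ are equalities and the others are ignored. Step 4 approximates the true problem on a grid which is finest near that solution. Either the two solutions nearly agree, or a multiplier reveals a new tight constraint.

The linear system in Step 3 has a unique solution, the minimizer of a strictly convex quadratic on $V_{\mathcal E}$. The multipliers in Step 6 exist by duality.

## 4 Properties of algorithm E

We need a standard decomposition. Let $d(\Omega)=0$. Say that $g$ *conforms* to $d$ if, for every event $S$, the value $g(S)$ is zero or has the sign of $d(S)$. These vectors form a pointed cone. Each extreme ray is defined by $N-1$ independent 0/1 equations. Hence $d$ is a positive combination of conforming integer vectors $g$ with $\|g\|_1\le\Gamma$.

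Let $K'$ be defined by $x(\Omega)=1$ and by bounds or equalities on events. If $p,p'\in K'$ and $g$ conforms to $p'-p$, then $p+tg$ and $p'-tg$ lie in $K'$ for small $t>0$.

**Proposition 3** *Let $p$ minimize $v\cdot x$ and $p'$ minimize $v'\cdot x$ on such a set $K'$. Suppose that $(w_\omega-v_\omega)(p'_\omega-p_\omega)\ge0$ for all $\omega$, and that $w_\omega=v_\omega$ whenever $p_\omega=p'_\omega$. Then $\|w-v\|\le\Gamma\|w-v'\|$.*

Proof. Each $g$ in the decomposition of $p'-p$ satisfies $v\cdot g\ge0\ge v'\cdot g$. Therefore
$$\sum_\omega(w_\omega-v_\omega)g_\omega\le(w-v')\cdot g\le\Gamma\|w-v'\|.$$
All terms on the left are nonnegative. If $p_\omega\ne p'_\omega$, some $g$ has $|g_\omega|\ge1$, which bounds $|w_\omega-v_\omega|$. □

The bound does not involve the size of the probabilities. This is what allows the algorithm to handle extremely small ones.

**Proposition 4** *Let the constraints in $\mathcal E$ be tight at $p^*$. Let $K'$ be $\Delta\cap V_{\mathcal E}$ or $K\cap V_{\mathcal E}$, with maximum-entropy point $p'$. Then $\|\ln p'\|\le R$. If $\rho=\|\ln p'-y\|\le2R$, then APPROX$(K',y)$ returns $v$ with*
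$$\|v-\ln p'\|\le2\Gamma(\tau+\eta\rho).\tag{1}$$
*It can be implemented with expected cost $\mathrm{poly}(N,m,b,\log\log(1/\varepsilon))$.*

Proof. Since $p^*\in K'$, we have $p'>0$, and for each $\omega$ some vertex $q$ of $K'$ has $q_\omega>0$. By Cramer's rule, $q_\omega\ge N^{-N}2^{-bN}$. Optimality gives $-q\cdot\ln p'\le-p'\cdot\ln p'\le\ln N$. Hence $-\ln p'_\omega\le R$.

The lines of consecutive slopes $\sigma<\sigma'$ in $\varphi_\omega$ meet strictly between $e^\sigma$ and $e^{\sigma'}$. So if $\ln t\in[\sigma,\sigma']$, all subgradients at $t$ lie in $[\sigma,\sigma']$. Choose $w_\omega\in\partial\varphi_\omega(p'_\omega)$, taking $w_\omega=v_\omega$ if $p'_\omega=p_\omega$. Then $\|w-\ln p'\|\le\tau+\eta\rho$. Subgradients are monotone, so Proposition 3 applies with $v'=\ln p'$ and gives (1).

To compute $p$, minimize $\sum_\omega t_\omega$ subject to $p\in K'$ and $t_\omega\ge\sigma p_\omega-e^\sigma$ for $\sigma\in\Sigma_\omega$. Use Clarkson's procedure with $d=2N$, always imposing $p\in K'$ and the constraints with $\sigma=y_\omega$. Although $J$ is huge, $\log J$ is polynomial in the stated parameters.

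The constraints need not be listed. Since $\sigma p_\omega-e^\sigma$ is concave in $\sigma$, the violated slopes of each atom form an interval, found by binary search. The weights thus stay constant on polynomially many intervals.

Each sampled problem minimizes a separable convex function with polynomially many linear pieces. With one bounded variable per piece, it is a linear program whose matrix has entries $0,\pm1$. Finally, $v$ is found by one more such program, expressing the optimality conditions at $p$. □

**Proposition 5** *Let the constraints in $\mathcal E$ be tight at $p^*$, and let $p^{\mathcal E}$ be the maximum-entropy point of $\Delta\cap V_{\mathcal E}$. After Step 3, $\|y-\ln p^{\mathcal E}\|\le\tau$.*

Proof. Put $\rho=\|y-\ln p^{\mathcal E}\|$. After Step 2, inequality (1) gives $\rho\le2\Gamma(\tau+\eta R)\le1/(4\Gamma)$.

In an iteration of Step 3, let $w=y+p^{\mathcal E}e^{-y}-1$. Since $0\le e^s-1-s\le s^2$ for $|s|\le1$, we have $\|w-\ln p^{\mathcal E}\|\le\rho^2$. Both $v$ and $\ln p^{\mathcal E}$ lie in $L_{\mathcal E}$, so they define constant linear functions on $V_{\mathcal E}$. Proposition 3 on $V_{\mathcal E}$ gives $\|v-\ln p^{\mathcal E}\|\le2\Gamma\rho^2$. Hence $2\Gamma\rho\le2^{-2^t}$ after $t$ iterations. □

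**Theorem 1** *In the model of section 2, algorithm E solves exactly every assessment of $m$ events with $b$-bit rational bounds. Its expected cost is $\mathrm{poly}(N,m,b,\log\log(1/\varepsilon))$.*

Proof. We show by induction that the constraints in $\mathcal E$ are tight at $p^*$. Consider the values after Step 4, and put $\rho=\|\ln p^*-y\|$ and $\zeta=\|v-\ln p^*\|$. By Propositions 4 and 5, $\rho\le2R$ and
$$\zeta\le2\Gamma(\tau+\eta\rho)\le2\Gamma\tau+\rho/4.\tag{2}$$

Suppose the test in Step 5 fails. By (2), $\rho>10\Gamma^4\tau$. Let $\lambda$ be the largest multiplier in Step 6, or zero if there is none. We claim that $\lambda>\Gamma\zeta$.

If not, $\ln p^*$ is within $\zeta+m\Gamma\zeta\le2\Gamma^2\zeta$ of some $v'\in L_{\mathcal E}$. Apply Proposition 3 on $V_{\mathcal E}$ to the point $p^{\mathcal E}$ with vector $\ln p^{\mathcal E}$ and the point $p^*$ with vector $v'$, taking $w=\ln p^*$. It gives $\|\ln p^*-\ln p^{\mathcal E}\|\le2\Gamma^3\zeta$. Thus
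$$\rho\le\tau+4\Gamma^4(\tau+\eta\rho)\le\tau+4\Gamma^4\tau+\rho/2.$$
This contradicts $\rho>10\Gamma^4\tau$ and proves the claim.

Let $S$ be the event chosen in Step 7, and suppose $p^*(S)<\overline P(S)=p(S)$. Some $g$ in the decomposition of $p^*-p$ has $g(S)\le-1$. Moreover $g$ is orthogonal to $L_{\mathcal E}$, and $g(T)\le0$ whenever $\lambda_T>0$. Hence $v\cdot g\ge\lambda$. Optimality of $p^*$ gives $g\cdot\ln p^*\le0$, so $\lambda\le\Gamma\zeta$, against the claim. Therefore $S$ is tight, and the loop runs at most $m+1$ times.

At exit, (2) gives $\rho\le30\Gamma^4\tau$. Thus $\|x-p^*\|_1\le e^\rho-1\le\varepsilon$. By Proposition 2, $x$ decides all comparisons, and in particular determines the tight constraints. Among these, choose a maximal family whose indicators are, together with $1_\Omega$, independent on the support. This provides item 1 of the output.

The cost bound follows from Proposition 4, since $\log\log(1/\delta)=O(N^3+b)$. □

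## 5 Reaching linear time

Now let $\overline P$ be given as a table on $2^\Omega$. Our aim is to find the constraints violated by about $N$ successive solutions while reading the table essentially once. We assume $N$ exceeds an absolute constant, since otherwise algorithm E suffices. Put
$$k=\lceil N^{3/4}\rceil,\qquad r=2^{\lceil N^{1/5}\rceil},\qquad Q=N\lceil\log_2N\rceil.$$
Fix a set $X$ of $k$ atoms, and write each event as $S=A\cup B$ with $A\subseteq X$ and $B\subseteq\Omega\setminus X$. Draw $A_1,\dots,A_r\subseteq X$ uniformly and independently, and let $\mathcal R$ consist of all events $A_i\cup B$. For $z\in\mathbb R^X$ define
$$\mu_B(z)=\max_i\big(z(A_i)-\overline P(A_i\cup B)\big),\qquad u_S(z)=z(A)-\mu_B(z).$$
Thus $u_S=\min_i\ell_{S,i}$, where each $\ell_{S,i}$ is affine with linear coefficients $0,\pm1$. If $p$ satisfies the constraints in $\mathcal R$, then $p(B)\le-\mu_B(p|_X)$, and so
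$$p(S)\le u_S(p|_X)\qquad\forall S.\tag{3}$$

A *panel* is a list $\Pi=(z_1,\dots,z_Q)$ of points of $[0,1]^X$. Put
$$\mathcal C(z)=\{S:u_S(z)>\overline P(S)\},\qquad \mathrm{Rec}(z,\Pi)=\{S:u_S(z)>\max_qu_S(z_q)\}.$$
Then
$$\mathcal C(z)\subseteq\mathcal F\cup\mathrm{Rec}(z,\Pi),\qquad\text{where }\mathcal F=\bigcup_q\mathcal C(z_q).\tag{4}$$

**Definition of algorithm L**

> Step 1. draw the $A_i$; put $\mathcal W=\mathcal R$;
>
> Step 2. draw a panel $\Pi$ as in Proposition 7; compute $\mathcal F$;
>
> BEGIN MAIN LOOP
>
> Step 3. sort $\mathcal W$ and solve it by Clarkson's procedure, running algorithm E on the samples; if there is sure loss then EXIT; else let $x$ be the vector returned;
>
> Step 4. put $z=x|_X$; let $\mathcal V$ consist of the $S\in\mathcal F\cup\mathrm{Rec}(z,\Pi)$ with $x(S)>\overline P(S)+\delta/2$;
>
> Step 5. if $\mathcal V=\emptyset$ then EXIT with the last output of algorithm E; else add $\mathcal V$ to $\mathcal W$ and goto Step 3;
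>
> END MAIN LOOP

We show that the sets in (4) are small and can be listed quickly. Recall that $h$ affine functions on $\mathbb R^d$ have at most $(2h+1)^d$ sign patterns.

**Proposition 6** *Except with probability $2^{-N^2}$, we have $|\mathcal C(z)|\le N^32^N/r$ for all $z$.*

Proof. This is the usual $\varepsilon$-net argument. As $B$, $z$ and $c$ vary, there are at most $2^N(2^{k+1}+1)^{k+1}\le2^{N^2}$ families $\{A:z(A)-\overline P(A\cup B)>c\}$. A family of density above $N^3/r$ contains no $A_i$ with probability at most $e^{-N^3}$. For $c=\mu_B(z)$ the family contains no $A_i$, by definition. A union bound concludes the proof. □

**Proposition 7** *For any $A_1,\dots,A_r$, one can draw in expected time $2^{o(N)}$ a random panel $\Pi$ such that $\mathbb E|\mathrm{Rec}(z,\Pi)|\le8\cdot2^N/Q$ for each $z\in[0,1]^X$.*

Proof. *Sampling.* Draw $N^6$ events uniformly and independently. Let $f(z,\Pi)$ be the fraction of them lying in $\mathrm{Rec}(z,\Pi)$.

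The family $\{S:u_S(z)>u_S(z')\}$ is determined by the signs of the functions $\ell_{S,i}(z)-\ell_{S,j}(z')$ on $\mathbb R^{2k}$. So there are $2^{O(NkQ)}\le2^{N^3}$ distinct families $\mathrm{Rec}(z,\Pi)$. By Hoeffding's inequality, except with probability $1/Q$,
$$2^{-N}|\mathrm{Rec}(z,\Pi)|\le f(z,\Pi)+1/Q\qquad\forall z,\Pi.\tag{5}$$

*A finite set of candidates.* Cut the cube $[0,1]^X$ by the hyperplanes $\ell_{S,i}=\ell_{S,j}$, for sampled $S$. On each closed cell, every sampled $u_S$ is one of the $\ell_{S,i}$. For each vertex $a$ of this arrangement, cut further by the hyperplanes $\ell_{S,i}=\ell_{S,i}(a)$, and take the barycentric subdivision. Let $Z$ consist of all points
$$a+\sum_{j=0}^k\nu_j(w_j-a),\tag{6}$$
where $w_0,\dots,w_k$ span a simplex of the subdivision for $a$, and the $\nu_j$ are nonnegative multiples of $(k+1)^{-2}$ with sum at most 1.

Each arrangement has at most $h=2k+2N^6r^2$ hyperplanes. It has at most $h^k$ vertices and $(2h+1)^k$ faces, and each cell has at most $h^k$ complete flags. The faces can be enumerated by inserting one hyperplane at a time: a sign pattern occurs iff it occurs at the average of the vertices satisfying it weakly. So $Z$ has size $h^{O(k)}=2^{O(N^{19/20})}$ and is built in that time.

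We claim that for each $z$ in the cube there are $a,z'\in Z$ with
$$u_S(z)\le\max\big(u_S(a),u_S(z')\big)\quad\text{for all sampled }S.\tag{7}$$
Let $D$ be a closed cell of the first arrangement containing $z$. By Carathéodory's theorem, $z=a+\frac k{k+1}(w-a)$ for some vertex $a$ of $D$ and some $w\in D$. Write $w=\sum_j\beta_jw_j$ in a simplex of the subdivision for $a$ that lies in $D$. Round each $k\beta_j/(k+1)$ up to a multiple $\nu_j$ of $(k+1)^{-2}$. Then $\sum_j\nu_j\le1$, so (6) defines a point $z'\in Z\cap D$.

Suppose $u_S(z)>u_S(a)$. Since $u_S$ is affine on $D$, also $u_S(w)>u_S(a)$. The simplex lies on one side of the corresponding level hyperplane through $a$, so $u_S(w_j)\ge u_S(a)$ for all $j$. Rounding up therefore gives $u_S(z')\ge u_S(z)$. This proves (7).

*The lottery.* Give each point of $Z$ weight 1. For $t=1,\dots,T$, where $T=Q\lceil\log_2|Z|\rceil$, form $\Pi_t$ from $Q$ independent draws according to the weights. Then multiply the weight of each $z\in Z$ by $1+f(z,\Pi_t)$.

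For a fixed event, a further independent draw beats all $Q$ earlier ones with probability at most $1/(Q+1)$, by symmetry. So the expected final total weight is at most $|Z|(1+1/Q)^T$. Since $1+f\ge2^f$ on $[0,1]$, Jensen's inequality gives
$$\mathbb E\sum_tf(z,\Pi_t)\le\log_2|Z|+T\log_2(1+1/Q)\le3T/Q\qquad\forall z\in Z.$$
Let $\Pi$ be a uniformly chosen $\Pi_t$. By (7), $\mathbb Ef(z,\Pi)\le6/Q$ for every $z$ in the cube. Now apply (5). □

**Proposition 8** *Let real tables $F_j(A)$ and $G_j(B)$ be given for $j\le d\le Q$. The pairs $(A,B)$ with $F_j(A)>G_j(B)$ for all $j$ can be listed with $2^{N-\Omega(N^{1/4})}$ operations, plus $O(1)$ address operations per pair listed. Any of the inequalities may be weak instead.*

Proof. We follow the recursion of [9, 4]. A node holds a family of $n_1$ sets $A$, a family of $n_2$ sets $B$, and the first condition $j$ still to be checked. If $j>d$, list all its pairs. Otherwise, if $\min(n_1,n_2)<g=2^{k/2}$, test its pairs directly.

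In the remaining case, sort both families together, breaking ties so that condition $j$ holds iff $B$ precedes $A$. Take the shortest prefix in which the fractions of the two families sum to at least 1. Let $\alpha$ be the fraction of the $A$'s inside it, and $\beta$ the fraction of the $B$'s outside it. Then $0\le\alpha-\beta<1/g$.

Pairs with $A$ inside and $B$ outside are discarded. Pairs with $A$ outside and $B$ inside form a child with index $j+1$. The two other combinations form children with index $j$, each holding at most half of the pairs. Hence the depth is at most $d+N\le2Q$. Nodes at the same depth hold disjoint sets of pairs, so all sorting costs $O(NQ2^N/g)$.

Put $\gamma=N^{-1/2}\le1/8$. On $[0,1]$ we have $\alpha^{1-\gamma}\le\alpha+3\gamma\alpha^{3/4}$ and $(1-\alpha)^{1-\gamma}\le1-\alpha+\gamma\alpha$. The sum of $n_1^{1-\gamma}n_2$ over the children, divided by its value at the parent, is
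$$\alpha^{1-\gamma}(1-\beta)+(1-\alpha)^{1-\gamma}\le1-\alpha^2+4\gamma\alpha^{3/4}+1/g\le1+\kappa,$$
where $\kappa=(4\gamma)^{8/5}+1/g$. Therefore the leaves with $n_1<g$ hold at most
$$g^\gamma(1+\kappa)^{2Q}2^{N-\gamma k}\le2^{N-\gamma k/2}e^{2\kappa Q}$$
pairs. This is $2^{N-\Omega(N^{1/4})}$, because $\kappa Q=O(N^{1/5}\log N)$. The symmetric argument with $n_1n_2^{1-\gamma}$ handles the leaves with $n_2<g$. Each pair tested directly costs $O(Q)$. □

**Theorem 2** *In the model of section 2, algorithm L solves exactly every tabulated capacity with $b$-bit rational values. Its expected cost is*
$$O(2^N)+\mathrm{poly}(N,b,\log\log(1/\varepsilon)),$$
*and its expected number of table reads is $(1+o(1))2^N$.*

Proof. By Theorem 1, the violation tests in Step 3 are exact. Let $p$ be the optimum for $\mathcal W$, so that $\|x-p\|_1\le\delta/3$. If $p$ violates $S$, then Proposition 2 and (3) give
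$$\overline P(S)+\delta\le p(S)\le u_S(p|_X)\le u_S(z)+\delta/3.$$
Hence $S\in\mathcal C(z)$. By (4), $\mathcal V$ is exactly the set of constraints violated by $p$. The output is therefore correct. Each nonfinal iteration adds a new member of a fixed basis of the full problem, so there are at most $N+1$ iterations.

For a given $z$, the tables $z(A)$ and $\mu_B(z)$ cost $O(k2^k+r2^{N-k})$. Two similar tables give any $x(S)$ in constant time. The inequality $u_S(z)>u_S(z')$ reads
$$z(A)-z'(A)>\mu_B(z)-\mu_B(z'),$$
so Proposition 8 applies to it.

In Step 2 we list, for each $q$, the events for which $q$ is the first index maximizing $u_S(z_q)$. Each event is listed once. One subtraction, one table read and one comparison then decide whether it belongs to $\mathcal F$. Thus Step 2 takes $O(2^N)$ time and $(1+o(1))2^N$ reads.

In Step 4 we list $\mathrm{Rec}(z,\Pi)$ by Proposition 8. The sets $\mathcal V$ do not depend on $\Pi$. So, given the $A_i$, the successive points $z$ are independent of $\Pi$. By Proposition 7, the expected total length of these lists is $O(N2^N/Q)=o(2^N)$.

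Step 3 makes an expected $O(N^3)$ calls to algorithm E in all, each on at most $6N^2$ events. The remaining work has expected cost $o(2^N)+\mathrm{poly}(N)(|\mathcal F|+|\mathcal W|)$, for the final $\mathcal W$. Outside the exceptional event of Proposition 6, both families have size at most $\mathrm{poly}(N)2^N/r$, so this cost is $o(2^N)$. The exceptional event adds at most $2^{-N^2}\mathrm{poly}(N)2^N$ to the expectation. □

The number of reads is optimal, including its leading constant.

**Proposition 9** *Let an algorithm always return $p^*$ within $\ell_1$-distance less than $1/(2N)$, for all zero-additive upper capacities which avoid sure loss and have values in $\frac1{2N}\mathbb Z$. Then on some such capacity it reads at least $2^N-2$ entries.*

Proof. Put $\overline P(T)=|T|/N+1/(2N)$ for $T\ne\emptyset,\Omega$. Then $p^*$ is uniform. Suppose that some run does not read the entry of an event $S\neq\emptyset,\Omega$, and lower that entry by $1/N$.

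The new capacity is monotone and positive on nonempty events. It avoids sure loss, since it dominates the probability obtained from the uniform one by moving mass $1/(2N)$ from an atom of $S$ to an atom outside $S$. Each of its consistent probabilities is at $\ell_1$-distance at least $1/N$ from the uniform one. The same run is therefore wrong on one of the two inputs. □

## 6 Conclusions

For rational data, the maximum-entropy probability can be identified exactly without 2-monotonicity, coherence or the conditions required by algorithm G. In the unit-cost model, the expected cost is polynomial for partial assessments. For complete tables it is linear up to an additive polynomial term, with an asymptotically optimal number of reads. Example 1 and Proposition 1 explain why the solution is returned implicitly.

These results are theoretical. Algorithm E manipulates doubly exponentially small numbers, and the lower-order terms of algorithm L become negligible only for very large $N$. We leave open whether exact identification is possible in polynomial bit complexity, and whether the linear bound can be attained deterministically.
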